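# A Short Proof of Uniform Ultimate Boundedness for Neuro-Adaptive Control of Dual One-Link Flexible Arms with Saturated Inputs and Bounded Approximation Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This article gives a short proof of the main theorem of Hejrati (arXiv:2208.08804): two flexible arms grasping an object under Neuro-Adaptive Boundary Force Control (NABFC) form a uniformly ultimately bounded system. The hypotheses are those of that work. The actuators saturate, the model uncertainties are bounded, and Gaussian networks represent the lumped uncertainties with uniformly bounded error along the solutions considered. These hypotheses turn the stability problem into a cascade, which is settled by one adaptive-control estimate and one virtual-work identity. The links may differ, and the gains need only be positive. The proof also repairs a sign error in the original argument. Finally, an exact periodic solution shows that the ultimate bound must depend on the saturation levels.**

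## I. Introduction

Two flexible arms can hold an object by bending against it. The price is vibration, so a stability proof for such a gripper must control the elastic energy as well as the positions of the motors and the object.

In [2], boundary control of two Euler–Bernoulli arms was analyzed by semigroup theory, and in [3], Timoshenko arms were treated in the frequency domain. In [1], Hejrati added unknown inertias, model uncertainty and input constraints, and designed the NABFC laws. The main result there, Theorem 3, states that the closed loop is uniformly ultimately bounded (UUB).

The argument in [1] is the only earlier one known to me. It estimates the object and posture loops separately, adds a beam functional, and balances the cross terms through seven groups of conditions on the gains and auxiliary constants [1, (82)–(88)]. That balance also relies on a boundary term whose sign is incorrect, as shown in Section IV.

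The proof below avoids the balancing. Each commanded torque contains the bending moment at the root of its link, and the hypotheses of [1] bound that torque. Hence the posture loops bound the root moments. The root moments and the bounded tip force then bound the mechanical energy, and the energy bounds the object loop. No estimate feeds back into an earlier one.

The tools are classical. The regressor form of the controller follows [4], and the leakage estimate is the usual one for σ-modification [5]. The multiplier is that of [1] with a displacement term added, a standard device of the multiplier method [6]. Squaring a Lyapunov function to close a cascade is an instance of [7]. The contributions are as follows.

1) The UUB theorem is proved under the standing hypotheses of [1] for the whole state, including the beam energy and all estimates. The conditions [1, (82)–(88)] are not needed.

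2) One calculation covers all three adaptive loops. It needs neither a comparison with the ideal network weights nor the hyperbolic-tangent inequality of [1].

3) An exact solution shows that the theorem fails if saturation is removed from the hypotheses, so every proof has to use it.

## II. Dynamic Equations & Preliminaries

Throughout, $i\in\{1,2\}$ labels the links and $j\in\{0,1,2\}$ labels the actuators, with $j=0$ at the object. Dots and primes denote derivatives in $t$ and in $x\in[0,l]$, and $\|\cdot\|$ is the norm of $L^2(0,l)$. The time argument is suppressed.

Let $p$, $e_i$ and $q_i(x)$ be the errors in object position, hub angle and deflection, and put $y_i=q_i-xe_i$. The model [1, (23)–(30)], with its contact constraint, is

$$\rho_i\ddot y_i+EI_i\,q_i''''=0, \tag{1}$$

$$q_i(0)=q_i'(0)=q_i''(l)=0,\qquad y_i(l)=-p, \tag{2}$$

$$m\ddot p+\sum_i EI_i\,q_i'''(l)=u_0+d_0, \tag{3}$$

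$$J_i\ddot e_i+EI_i\,q_i''(0)-\lambda_i^d l=u_i+d_i. \tag{4}$$

The constants $\rho_i,EI_i,m,J_i,l$ are positive, $\lambda_1^d=-\lambda_2^d$ specifies the desired contact force, and $d_j$ is a model uncertainty. Saturation and dead zone are combined in [1, (19), (20)] into one saturation: the applied input $u_j$ is the command $v_j$ clipped to a bounded interval around zero. The lumped uncertainty is

$$\Delta_j=u_j-v_j+d_j .$$

*Assumption 1*: The following standing hypotheses of [1] hold for $t\ge0$, with constants that do not depend on the solution.

(a) $|u_j|\le\bar u$ and $|d_j|\le\bar d$ [1, (19), (20), Assumption 1].

(b) $\Delta_j=W_j^{*T}Y_j+\varepsilon_j^*$ with $|\varepsilon_j^*|\le\bar\varepsilon_j$. Here $W_j^*$ is a constant vector, and $Y_j$ is a finite vector of Gaussian basis functions evaluated at the network input [1, (35), (53)].

Gaussians are bounded, and $v_j=u_j+d_j-\Delta_j$. Therefore, for a fixed constant $D$,

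$$|Y_j|,\quad |\Delta_j|,\quad |u_j+d_j|,\quad |v_j|\ \le\ D. \tag{5}$$

Only (5) will be used. The further hypothesis $d_j\to0$ of [1] is unnecessary.

*Remark 1*: Part (b) is a condition on the solutions considered, and (5) shows that it is a substantial one. The original proof uses it at all times, in [1, (46), (64)]. Neither that proof nor this one derives it from the initial data.

As in [1], the analysis concerns given solutions on $[0,\infty)$. It suffices that

$$q_i\in L^2_{\rm loc}(H^4)\cap H^1_{\rm loc}(H^2)\cap H^2_{\rm loc}(L^2),$$

that $p,\dot p,e_i,\dot e_i$ and the sliding variables and estimates defined below are locally absolutely continuous, and that the equations hold almost everywhere. The value of $\operatorname{sign}(0)$ may be anywhere in $[-1,1]$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the plant, the controller parameters and $D$. By (2) and the Cauchy–Schwarz inequality,

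$$\max|q_i'|\le l^{1/2}\|q_i''\|,\qquad \max|q_i|\le l^{3/2}\|q_i''\|. \tag{6}$$

Write $f=u_0+d_0$ for the tip force, $M_i=q_i''(0)$ for the root curvature, and

$$\mathcal E=\frac12m\dot p^2+\frac12\sum_i\left(\rho_i\|\dot y_i\|^2+EI_i\|q_i''\|^2\right)$$

for the energy of the links and the object.

*Lemma 1* (virtual work): Let $\psi_i\in H^2(0,l)$ satisfy $\psi_i(0)=0$ and $\psi_1(l)=\psi_2(l)=-\chi$. Then

$$m\ddot p\,\chi+\sum_i\rho_i\int_0^l\ddot y_i\psi_i\,dx=f\chi-\sum_iEI_i\left(M_i\psi_i'(0)+\int_0^lq_i''\psi_i''\,dx\right). \tag{7}$$

*Proof.* Two integrations by parts give

$$\int_0^lq_i''''\psi_i\,dx=-\chi\,q_i'''(l)+M_i\psi_i'(0)+\int_0^lq_i''\psi_i''\,dx .$$

Multiply by $EI_i$, sum over $i$, and use (1) and (3). ∎

## III. Controller & Stability Analysis

The three loops have a common form. Put $J_0=m$ and

$$z_0=p,\qquad B_0=\sum_iEI_i\,q_i'''(l),\qquad r_0=\nu_0p+\sum_iq_i'''(l),$$

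$$z_i=e_i,\qquad B_i=EI_iM_i-\lambda_i^dl,\qquad r_i=\nu_ie_i .$$

Equations (3) and (4) become

$$J_j\ddot z_j+B_j=v_j+\Delta_j. \tag{8}$$

With the sliding variable $s_j=\dot z_j+r_j$ and the column vector $\Phi_j=(\dot r_j,\ Y_j,\ \tanh(s_j/\epsilon_j))$, the NABFC laws are

$$v_j=B_j-\eta_j\operatorname{sign}(s_j)-k_js_j-z_j-\hat\Theta_j^T\Phi_j, \tag{9}$$

$$\dot{\hat\Theta}_j=\Gamma_j\left(s_j\Phi_j-\Sigma_j\hat\Theta_j\right). \tag{10}$$

The gains $\nu_j,\eta_j,k_j,\epsilon_j$ are arbitrary positive numbers, and $\Gamma_j,\Sigma_j$ are arbitrary positive diagonal matrices. Table I identifies (9) and (10) with [1, (36)–(39), (54)–(57)]. The term printed as $k_is$ in [1, (54)] is read as $k_is_i$, as it is in [1, (64)].

Table I. Correspondence with the notation of [1]

| Here | Object loop, $j=0$ | Posture loop, $j=i$ |
|---|---|---|
| $v_j,\ u_j,\ d_j,\ \Delta_j$ | $v,\ u,\ \Delta F,\ \bar\Delta$ | $\bar\tau_i,\ \tau_i,\ \Delta f_i,\ \Delta_i$ |
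| $z_j,\ s_j,\ Y_j$ | $z_1,\ s,\ Y(X)$ | $z_{3i},\ s_i,\ Y(Z_i)$ |
| $\hat\Theta_j$ | $(\hat m,\hat W,\hat{\bar\varepsilon})$ | $(\hat J_i,\hat U_i,\hat{\bar\pi}_i)$ |
| $\nu_j,\ \eta_j,\ k_j,\ \epsilon_j$ | $\bar\mu+c_1,\ \eta,\ k,\ \epsilon_1$ | $\mu_i+c_{3i},\ \xi_i,\ k_i,\ \epsilon_{2i}$ |
| $\Gamma_j$ | $\operatorname{diag}(b_1,a_1I,\gamma_1)$ | $\operatorname{diag}(g_{1i},a_{3i}I,\zeta_{1i})$ |
| $\Sigma_j$ | $\operatorname{diag}(b_2,a_2I,\gamma_2)$ | $\operatorname{diag}(g_{2i},a_{4i}I,\zeta_{2i})$ |

### A. Object-Position Loop

Since $\Delta_j$ is bounded, only the inertia estimate needs to be compared with its true value. Define

$$\Theta_j=(J_j,0,0),\qquad\tilde\Theta_j=\Theta_j-\hat\Theta_j,\qquad V_j=\frac12J_js_j^2+\frac12\tilde\Theta_j^T\Gamma_j^{-1}\tilde\Theta_j .$$

The first estimate is stated for every $j$, so that it also serves the posture loops.

***Theorem 1.*** Under Assumption 1 and the laws (9), (10),

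$$\dot V_j\le-z_js_j-cV_j+C. \tag{11}$$

In particular, the object loop satisfies

$$\dot V_0\le-cV_0+C(1+p^2). \tag{12}$$

***Proof.*** By (8), (9) and $J_j\dot r_j=\Theta_j^T\Phi_j$,

$$J_j\dot s_j=-\eta_j\operatorname{sign}(s_j)-k_js_j-z_j+\tilde\Theta_j^T\Phi_j+\Delta_j .$$

The update law (10) cancels the term containing $\Phi_j$ in $\dot V_j$. Young's inequality then gives

$$\begin{aligned}\dot V_j&=-z_js_j-\eta_j|s_j|-k_js_j^2+s_j\Delta_j+\tilde\Theta_j^T\Sigma_j(\Theta_j-\tilde\Theta_j)\\&\le-z_js_j-\frac{k_j}{2}s_j^2-\frac12\tilde\Theta_j^T\Sigma_j\tilde\Theta_j+\frac{D^2}{2k_j}+\frac12\Theta_j^T\Sigma_j\Theta_j .\end{aligned}$$

This proves (11). Since $|ps_0|\le C|p|\sqrt{V_0}$, Young's inequality also gives (12). ∎

### B. Posture Loop

The next estimate is the key step: the posture variables control the root curvatures. Let

$$P=1+\sum_i\left(V_i+\frac12e_i^2\right).$$

***Theorem 2.*** Under Assumption 1 and the laws (9), (10),

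$$\frac{d}{dt}P^2\le-cP^2+C, \tag{13}$$

$$|e_i|+|\dot e_i|+|M_i|\le CP. \tag{14}$$

***Proof.*** Since $e_i\dot e_i-e_is_i=-\nu_ie_i^2$, (11) gives $\dot P\le-cP+C$. Multiplying by $2P$ and applying Young's inequality yields (13).

By the definition of $P$, each of $|e_i|$, $|s_i|$ and $|\hat\Theta_i|$ is at most $C\sqrt P$. The same follows for $\dot e_i=s_i-\nu_ie_i$, and then for $\Phi_i=(\nu_i\dot e_i,\ Y_i,\ \tanh(s_i/\epsilon_i))$. Now solve the control law (9) for the bending moment:

$$EI_iM_i=v_i+\lambda_i^dl+\eta_i\operatorname{sign}(s_i)+k_is_i+e_i+\hat\Theta_i^T\Phi_i .$$

Since $|v_i|\le D$ and $P\ge1$, every term on the right has absolute value at most $CP$. This proves (14). ∎

### C. Convergence Analysis

The size of the closed-loop state is measured by

$$N=\mathcal E+\sum_j\left(z_j^2+s_j^2+|\hat\Theta_j|^2\right).$$

Every term of the Lyapunov functional [1, (67)] is bounded by a constant multiple of $1+N$. By (6), $N$ also controls the deflections pointwise.

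***Theorem 3.*** Consider the system (1)–(4) under the NABFC laws (9), (10), with any positive gains. There are constants $C_*,\varphi>0$ such that every solution satisfying Assumption 1 obeys

$$N(t)\le C_*\left(1+N(0)^2e^{-\varphi t}\right),\qquad t\ge0. \tag{15}$$

Thus the closed loop is uniformly ultimately bounded: if $R\ge1$ and $N(0)\le R$, then $N(t)\le2C_*$ for all $t\ge(2/\varphi)\ln R$.

***Proof.*** Define

$$\psi_i=(x-l)q_i'-y_i,\qquad G=\sum_i\rho_i\int_0^l\dot y_i\psi_i\,dx-mp\dot p,$$

and take

$$H=G+\beta_1\mathcal E+\beta_2V_0+\beta_3P^2 .$$

The positive weights will be chosen in the order $\beta_1,\beta_2,\beta_3$.

*Step 1: Positivity.* From $p=le_1-q_1(l)$ and (6),

$$p^2+\sum_i\|\psi_i\|^2\le C(\mathcal E+P). \tag{16}$$

Hence $|G|\le K(\mathcal E+P^2)$ for a constant $K$. Fix $\beta_1=K+1$. For any $\beta_2>0$ and $\beta_3\ge K+1$, the function $H$ lies between two positive multiples of $\mathcal E+V_0+P^2$. With (16), this gives

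$$cN\le H\le C(1+N^2), \tag{17}$$

where the constants depend on the weights.

*Step 2: Decay.* Apply Lemma 1 to the test functions $\dot y_i$, for which $\chi=\dot p$ and $\dot y_i'(0)=-\dot e_i$. By (5) and (14),

$$\dot{\mathcal E}=f\dot p+\sum_iEI_iM_i\dot e_i\le C\left(\sqrt{\mathcal E}+P^2\right). \tag{18}$$

To differentiate $G$, note that $\psi_i(0)=0$, $\psi_i(l)=p$, and

$$\psi_i'=(x-l)q_i''+e_i,\qquad\dot\psi_i=(x-l)(\dot y_i'+\dot e_i)-\dot y_i .$$

Use the elementary identity

$$\int_0^l(x-l)gg'\,dx=\frac l2g(0)^2-\frac12\|g\|^2 \tag{19}$$

first with $g=q_i''$ and then with $g=\dot y_i$. It gives

$$M_i\psi_i'(0)+\int_0^lq_i''\psi_i''\,dx=\frac12\|q_i''\|^2+M_ie_i-\frac l2M_i^2,$$

$$\int_0^l\dot y_i\dot\psi_i\,dx=-\frac32\|\dot y_i\|^2+\dot e_i\int_0^l(x-l)\dot y_i\,dx\le-\frac12\|\dot y_i\|^2+\frac{l^3}{12}\dot e_i^2 .$$

Lemma 1 with $\chi=-p$, followed by (5), (14) and (16), now yields

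$$\begin{aligned}\dot G&\le-\mathcal E-fp+\sum_i\left[EI_i\left(\frac l2M_i^2-M_ie_i\right)+\frac{\rho_il^3}{12}\dot e_i^2\right]\\&\le-\mathcal E+C\left(\sqrt{\mathcal E}+P^2\right).\end{aligned} \tag{20}$$

Combine (18) and (20), and absorb $\sqrt{\mathcal E}$ by Young's inequality and $P\ge1$. Also insert (16) in (12). The results are

$$\dot G+\beta_1\dot{\mathcal E}\le-\frac12\mathcal E+CP^2,\qquad\dot V_0\le-cV_0+C(\mathcal E+P^2), \tag{21}$$

with constants independent of $\beta_2$ and $\beta_3$.

Choose $\beta_2$ so small that $\beta_2C\le1/4$. Then choose $\beta_3\ge K+1$ so large that the negative term supplied by (13) outweighs the $P^2$ terms from (21). By Step 1,

$$\dot H\le-c\left(\mathcal E+V_0+P^2\right)+C\le-\varphi H+h$$

for some $\varphi,h>0$. Therefore $H(t)\le H(0)e^{-\varphi t}+h/\varphi$, and (17) gives (15). ∎

## IV. An Exact Solution

This section is not needed for Theorem 3. It shows why the proof uses saturation and where the original argument fails.

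Take identical links with parameters $\rho$ and $EI$, and let $d_j=0$. Choose $\kappa>0$ with $\tan\kappa l=\tanh\kappa l$, and put

$$\phi(x)=\frac{\sin\kappa(l-x)}{\sin\kappa l}-\frac{\sinh\kappa(l-x)}{\sinh\kappa l},\qquad\omega=\kappa^2\sqrt{EI/\rho}.$$

Then $\phi''''=\kappa^4\phi$, $\phi(0)=\phi'(0)=\phi(l)=\phi''(l)=0$, and $\phi''(0)=-2\kappa^2$. For an amplitude $a>0$, set

$$q_1=-q_2=a\,\phi(x)\cos\omega t,\qquad p=e_1=e_2=0,\qquad\hat\Theta_j=0. \tag{22}$$

The two tip shear terms cancel, so all $s_j$ vanish. With $\operatorname{sign}(0)=0$, the commands are $v_0=0$ and $v_i=B_i$, and

$$|v_i|\le2EI\kappa^2a+|\lambda_1^d|\,l .$$

If the root actuators can deliver torques of this size, then $u_j=v_j$, and (22) solves the closed loop for every choice of gains. Assumption 1(b) holds with $W_j^*=0$ and $\varepsilon_j^*=0$. The energy is the constant $a^2EI\|\phi''\|^2$.

Without saturation, every amplitude $a$ is admissible, and the state has no uniform ultimate bound. With saturation, the ultimate bound must grow at least quadratically as the torque limits tend to infinity.

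In particular, the explicit estimate [1, (90)] cannot hold in general, since for these motions its ultimate bound can be taken independent of the torque limits. The error is in [1, (77)]. Integration by parts and (19) give

$$-\int_0^l(x-l)q_i'q_i''''\,dx=-\frac32\|q_i''\|^2+\frac l2M_i^2,$$

whereas [1] has $-\frac l2M_i^2$ and uses that term as damping. In (20) the term has its correct sign and is controlled by Theorem 2.

Accordingly, (15) replaces the explicit estimates [1, (90)–(94)]. Its constants are different, and its transient is quadratic in $N(0)$. It establishes the UUB statement of [1, Theorem 3] and makes no claim that the errors tend to zero.

## Conclusion

Under the saturation, uncertainty and approximation hypotheses of [1], the NABFC closed loop is uniformly ultimately bounded for all positive gains and for possibly different links. Solving the posture law for the root moment orders the estimates into a cascade, so no gain conditions have to be balanced. The antisymmetric vibration (22) shows that the use of saturation in this argument cannot be avoided.
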